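\documentclass[a4paper,twoside]{article}
\usepackage{amsmath}

\begin{document}
\title{A short proof of ordering for the three-node\\
Parameter-Less Self-Organizing Map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Parameter-Less Self-Organizing Map (PLSOM) of Berglund and Sitte
scales each weight update by the current fitting error. Its ordering
theorem states that a 1-dimensional map with 3 nodes becomes ordered
under uniformly distributed input. The original argument treats a
simplified update rule and checks about $4.57\cdot10^{10}$ points by
computer. We give a short proof by hand which follows a single
weight. It covers every initial state, applies to the actual PLSOM as
well as the simplified one, and shows that the ordering time has an
exponential tail.
\end{abstract}

\section{Introduction}

The Self-Organizing Map (SOM) learns by pulling the weight nearest to
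each input, together with the weights of neighbouring nodes, towards
that input. For a chain of nodes with scalar weights, the basic
question is whether the weights become monotone along the chain. In
the PLSOM~\cite{bs} the strength and the reach of the pull depend on
the distance from the input to the nearest weight. Both can be
arbitrarily small, so ordering theorems for a SOM with a constant
learning rate do not apply as they stand.

\subsection{Previous works}
Ordering of the SOM was first analysed by Kohonen~\cite{kohonen}, and
the first complete proof is due to Cottrell and Fort~\cite{cf}. Erwin,
Obermayer and Schulten~\cite{eos} considered other neighbourhood
functions, Bouton and Pag\`es~\cite{bp} considered other input
distributions, and Budinich and Taylor~\cite{bt} gave a simpler,
geometric treatment. See~\cite{cfp} for a survey. A more closely
related approach is that of Flanagan~\cite{fl96,fl97}, who orders the
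SOM with inputs from two intervals when every node is updated at every
step, and from three intervals for certain narrower neighbourhoods. In
all these works the learning rate is independent of the input.

For the PLSOM, the only earlier argument we know of is the one for
Lemma~4 of~\cite{bs}. It checks on a fine grid that an averaged update
moves unordered states closer to an empirically chosen ordered point,
and uses a gradient bound between the grid points. Lemma~3 of the same
paper observes that one input orders a map whose weights all coincide.

\subsection{Overview}
We prove that a 3-node PLSOM, started anywhere in $[0,1]^3$, becomes
ordered in finite time with probability 1 and then remains ordered.

The plan of finding an ordering run of inputs whose probability is
bounded below is the classical one~\cite{cf,bp}. The use of two input
intervals is as in~\cite{fl96}, and our last step is a relative of
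Lemma~3 of~\cite{bs}. What we add is that only one weight needs to be
followed, and that avoiding a small interval around one weight deals
with the variable learning rate. No result from these papers is
assumed.

Section~\ref{algorithm} defines the algorithm, Section~\ref{analysis}
explains the idea, Section~\ref{discussion} compares it with the
original argument and Section~\ref{conclusion} concludes. The whole
proof is in Appendix~\ref{proof}. Appendix~\ref{drift} is a supplement
on the expected update, and is not needed for the theorem.

\section{Algorithm}\label{algorithm}
The nodes $0,1,2$ have weights $w_0,w_1,w_2\in[0,1]$. We call $0$ and
$2$ the end nodes. The map is \emph{ordered} if $w_0<w_1<w_2$ or
$w_0>w_1>w_2$. Inputs are independent and uniform on $[0,1]$. For an
input $x$ the winner $c$ is the node that minimises $|x-w_c|$, with
ties going to the first such node. The new weights are
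\begin{equation}\label{update}
 w_i'=w_i+\alpha_i(x-w_i),\qquad
 \alpha_i=\epsilon\,h_{|i-c|}(\epsilon),\qquad
 \epsilon=\frac{|x-w_c|}{r}.
\end{equation}
If $x=w_c$ we take $\epsilon=0$ and nothing moves.

\subsection{The PLSOM algorithm}
In the actual PLSOM, $r$ is the largest value of $|x-w_c|$ seen so
far, including the present one, and
$h_k(\epsilon)=\exp(-k^2/\Theta(\epsilon)^2)$. Three choices of the
neighbourhood size $\Theta$ are offered in~\cite{bs}. Each is positive
and continuous on $(0,1]$, even when the minimum neighbourhood size is
$0$, and we need nothing else about them.

\subsection{The simplified algorithm}
The ordering argument of~\cite{bs} fixes $r=1$ and uses the linear
neighbourhood function $h_k=1-k/2$.

\section{Analysis}\label{analysis}
Up to symmetry, an unordered map has $w_0\le w_2\le w_1$. As long as
$w_2$ is not close to $1$, an input close to $1$ is won by node $1$ or
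node $2$, and in both cases it raises $w_2$. Unless the map becomes
ordered on the way, $w_1$ is therefore squeezed between $w_2$ and $1$.
One low input then finishes the job: node $0$ wins, and pulls its
neighbour $w_1$ down past $w_2$.

\section{Discussion}\label{discussion}
The proof follows the random weights themselves, so there is no need
to pass from an averaged system back to the random one. It neither
uses nor verifies the numerical inequality of~\cite{bs}. That
inequality was also meant to show that a single update favours
ordering on average. Appendix~\ref{drift} proves a statement of this
kind by hand, with a linear function in place of the distance to a
point.

The constants in the theorem are very crude. For the simplified
algorithm they are $\eta=1/200$ and $K=80001$, and they should not be
read as estimates of training time. The conjecture on longer chains
in~\cite{bs} is not addressed here.

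\section{Conclusion}\label{conclusion}
The ordering theorem for the 3-node PLSOM follows from a run of high
inputs and one low input. The proof requires no integration and no
computer, and the update rule does not have to be simplified.

\appendix
\section{Proof of ordering for 3 nodes}\label{proof}
We list the premises, establish three lemmas and then prove the
theorem. Only the following properties of (\ref{update}) are used:
\begin{enumerate}
\item[(P1)] $|x-w_c|\le\epsilon\le1$.
\item[(P2)] On $(0,1]$ the $h_k$ are continuous and
$1=h_0>h_1>h_2\ge0$.
\item[(P3)] If all three weights are equal, the winner is an end node.
\end{enumerate}
Both algorithms of Section~\ref{algorithm} have these properties. For
(P1), note that $|x-w_c|\le r$ makes $w_i'$ a convex combination of
$w_i$ and $x$. The weights thus stay in $[0,1]$, and $r\le1$. The
premises and the input distribution are unchanged if we exchange the
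names of the end nodes, or reflect all weights and inputs by
$y\mapsto1-y$.

Let $\epsilon>0$. Subtracting two instances of (\ref{update}) gives
\begin{equation}\label{gap}
 w_j'-w_i'=(1-\alpha_j)(w_j-w_i)+(\alpha_j-\alpha_i)(x-w_i).
\end{equation}
We also have
\begin{equation}\label{win}
 j\ne c \text{ and } w_j>x\quad\Longrightarrow\quad w_c'<w_j',
\end{equation}
because $w_c'-x\le(1-\alpha_c)(w_j-x)<(1-\alpha_j)(w_j-x)=w_j'-x$.
For $0<s\le1$ put
\begin{equation}\label{constants}
 \gamma(s)=\min_{s\le\epsilon\le1}
 \epsilon\bigl(h_1(\epsilon)-h_2(\epsilon)\bigr),
 \qquad \eta=\frac{\gamma(0.1)}{10}.
\end{equation}
By (P2), $\gamma(s)>0$ and $0<\eta\le0.01$.

Write $m=\max(w_0,w_2)$, and call the state a \emph{peak} if
$w_1\ge m$. Every unordered state is a peak or the reflection of one.

\medskip\noindent
\textbf{Lemma 1:} An end node whose weight is strictly the lowest, or
strictly the highest, keeps this property after any input. In
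particular, an ordered map stays ordered.

\noindent
\textbf{Proof:} By symmetry, suppose $w_0<\min(w_1,w_2)$. We may
assume $\epsilon>0$. Let $j\in\{1,2\}$. If $c=0$ then $w_j>x$, since
otherwise node $j$ would be nearer to $x$ than node $0$, and
(\ref{win}) gives $w_0'<w_j'$. If $c\ne0$ then $x>w_0$ and
$\alpha_j\ge\alpha_0$. In (\ref{gap}) with $i=0$, the coefficients
$1-\alpha_j$ and $\alpha_j-\alpha_0$ are then non-negative with sum
$1-\alpha_0>0$, so again $w_0'<w_j'$.

\medskip\noindent
\textbf{Lemma 2:} At a peak with $m\le1-4\eta$, any input
$x\in[1-3\eta,1]$ with $|x-w_1|\ge\eta$ either orders the map, or
gives a peak in which $m$ has grown by at least $\eta\gamma(\eta)$.

\noindent
\textbf{Proof:} Since $x-m\ge\eta$, all three weights are at least
$\eta$ from $x$, so $\epsilon\ge\eta$. Since $x>m$, an end node can
win only if its weight is $m$. We may therefore name the ends so that
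$w_2=m$ and $c\in\{1,2\}$. Then $\alpha_1>\alpha_0$, and (\ref{gap})
gives $w_1'>w_0'$. The new state is thus ordered if $w_2'>w_1'$, and a
peak otherwise. Finally,
$\alpha_2\ge\epsilon h_1(\epsilon)\ge\gamma(\eta)$, so
$w_2'\ge m+\eta\gamma(\eta)$.

\medskip\noindent
\textbf{Lemma 3:} At a peak with $m>1-4\eta$, any input $x\in[0,0.3]$
with $|x-\min(w_0,w_2)|\ge0.1$ orders the map.

\noindent
\textbf{Proof:} We have $w_1-x\ge m-x>1/2$, while a weight below $x$
is within $0.3$ of $x$. The winner therefore has the lowest weight. It
is an end node by (P3), because at a peak $w_1$ is lowest only when
all the weights are equal. Name the ends so that $c=0$. Then $w_2=m$
and $\epsilon\ge0.1$. Now (\ref{win}) gives $w_0'<w_1'$, and
(\ref{gap}) gives
\begin{align*}
 w_1'-w_2'&=(1-\alpha_1)(w_1-w_2)-(\alpha_1-\alpha_2)(w_2-x)\\
          &\le4\eta-\gamma(0.1)/2=-\eta<0.
\end{align*}

\medskip\noindent
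\textbf{Theorem:} Let $T$ be the number of inputs until the map is
first ordered, and let $K=\lfloor1/(\eta\gamma(\eta))\rfloor+1$. For
every initial state in $[0,1]^3$,
\begin{equation}\label{tail}
 P(T>nK)\le(1-\eta^K)^n,\qquad n=1,2,\dots
\end{equation}
Hence $T$ is finite with probability 1, and the map is ordered at all
times from $T$ on.

\noindent
\textbf{Proof:} Condition on any history that ends in an unordered
state. By reflection we may take this state to be a peak. Call an
input \emph{good} if it is of the kind in Lemma 2 or Lemma 3,
whichever applies to the current peak. Once the map is ordered, call
every input good. A run of good inputs leads only to peaks and ordered
states.

In Lemma 2 the good inputs are an interval of length $3\eta$ with at
most $2\eta$ removed. In Lemma 3 they are an interval of length $0.3$
with at most $0.2$ removed. At each step of the run, the next input is
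therefore good with conditional probability at least $\eta$. So the
next $K$ inputs are all good with probability at least $\eta^K$.

These $K$ good inputs order the map. Otherwise each of them would
raise $m$ by at least $\eta\gamma(\eta)$, for a total of more than
$1$, although $m\in[0,1]$. Applying this to $n$ successive blocks of
$K$ inputs gives (\ref{tail}), and Lemma 1 shows that the order is
permanent.

\section{Direction of the expected update}\label{drift}
This supplement concerns the simplified algorithm. Let
$u_i=\int_0^1(w_i'-w_i)\,dx$ be the expected update of node $i$. (The
averaged update displayed in~\cite{bs} differs from this, in that it
also multiplies the integral over each winning interval by the length
of that interval.) Up to symmetry, an unordered state with distinct
weights has $w_0<w_2<w_1$.

\medskip\noindent
\textbf{Proposition:} If $w_0<w_2<w_1$, one input raises
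$V=2w_0-5w_1+9w_2$ by at least $1/768$ in expectation. From any
distinct initial weights, $E[T]\le12288$.

\noindent
\textbf{Proof:} Put $a=w_0$, $p=w_2-w_0$, $q=w_1-w_2$ and $b=1-w_1$.
These are non-negative with sum $1$. Nodes $0$, $2$ and $1$ win when
$s=x-w_c$ lies in $[-a,p/2]$, $[-p/2,q/2]$ and $[-q/2,b]$
respectively. A winner $c$ with interval $[-y,z]$ contributes to $u_i$
the amount
\[
 h_{|i-c|}\int_{-y}^{z}|s|(s+w_c-w_i)\,ds
 =h_{|i-c|}\Bigl(\frac{z^3-y^3}{3}+(w_c-w_i)\frac{z^2+y^2}{2}\Bigr).
\]
Adding the contributions gives
\begin{align*}
 48u_0&=-16a^3+2p^3+2q^3+8b^3+12(p+q)b^2+3pq^2,\\
 48u_1&=-8a^3-3p^3-4q^3+16b^3-12(p+q)a^2-6p^2q,\\
 48u_2&=-2p^3+4q^3+8b^3+12qb^2.
\end{align*}
Every mixed term enters $2u_0-5u_1+9u_2$ with a positive sign. Hence
\[
 48(2u_0-5u_1+9u_2)\ge8a^3+p^3+60q^3+8b^3\ge\frac1{16},
\]
since $a^3+p^3+q^3+b^3\ge4(1/4)^3$ by convexity. This is the first
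claim.

Distinct weights stay distinct with probability 1. Indeed, once $c$
and the sign of $x-w_c$ are fixed, $w_j'-w_i'$ is a polynomial in $x$
whose value at $w_c$ is $w_j-w_i\ne0$. By Lemma 1, a state with
$w_0<w_2<w_1$ therefore keeps this arrangement until time $T$. As
$-5\le V\le11$, summing the expected increments, as in Foster's drift
argument~\cite{foster}, gives $E[\min(T,n)]/768\le16$. Letting
$n\to\infty$ gives the second claim.

\begin{thebibliography}{10}

\bibitem{bs}
Berglund, E., Sitte, J., 2007. The Parameter-Less Self-Organizing Map
algorithm. arXiv:0705.0199.

\bibitem{bp}
Bouton, C., Pag\`es, G., 1993. Self-organization and a.s.\ convergence
of the one-dimensional Kohonen algorithm with non-uniformly
distributed stimuli. Stochastic Processes and their Applications 47,
249--274.

\bibitem{bt}
Budinich, M., Taylor, J.~G., 1995. On the ordering conditions for
self-organizing maps. Neural Computation 7~(2), 284--289.

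\bibitem{cf}
Cottrell, M., Fort, J.-C., 1987. \'Etude d'un processus
d'auto-organisation. Annales de l'I.H.P. Probabilit\'es et
statistiques 23~(1), 1--20.

\bibitem{cfp}
Cottrell, M., Fort, J.-C., Pag\`es, G., 1998. Theoretical aspects of
the SOM algorithm. Neurocomputing 21, 119--138. arXiv:0704.1696.

\bibitem{eos}
Erwin, E., Obermayer, K., Schulten, K., 1992. Self-organizing maps:
ordering, convergence properties and energy functions. Biological
Cybernetics 67~(1), 47--55.

\bibitem{fl96}
Flanagan, J.~A., 1996. Self-organisation in Kohonen's SOM. Neural
Networks 9~(7), 1185--1197.

\bibitem{fl97}
Flanagan, J.~A., 1997. Self-organisation in the one-dimensional SOM
with a reduced width neighbourhood. In: Proc.\ of WSOM'97.

\bibitem{foster}
Foster, F.~G., 1953. On the stochastic matrices associated with
certain queuing processes. The Annals of Mathematical Statistics 24,
355--360.

\bibitem{kohonen}
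Kohonen, T., 1982. Analysis of a simple self-organizing process.
Biological Cybernetics 44, 135--140.

\end{thebibliography}
\end{document}
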